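# Local Power Series for the Signature Kernel via Tensor Exponentials

Claude

*Autonomous unpublished manuscript*

## Abstract

The PowerSig method of Tamayo-Rios, Schell and Alaifari computes the signature kernel of two time series by passing power series from tile to tile of a grid. Their proof of the underlying recursion uses Neumann series for Volterra operators, and a concurrent derivation uses Riemann's function. We give a short, self-contained proof that needs neither. Each coefficient is an inner product of two explicit tensors, and the recursion results from cancelling their last factors. The same argument applies to the truncated algorithm and shows that it computes exactly a kernel of Király and Oberhauser. It follows that (a) the computed Gram matrices are positive semidefinite, and (b) the worst-case truncation error is given by a balls-in-boxes formula. This formula improves the known error estimate at every truncation order $N\ge2$ and corrects it at $N=1$.

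## 1 Introduction

Kernel methods for time series need a similarity measure that respects the order of the observations. The signature kernel [3] provides one, and it can be characterized as the solution of a Goursat problem [4]. For piecewise linear data, the coefficient of this PDE is constant on each tile of a grid. Tamayo-Rios, Schell and Alaifari [1] show that the solution on each tile is a power series whose coefficients follow in closed form from those of two neighbouring tiles. This result, [1, Proposition 2.8], is the main theorem behind their algorithm.

The existing proofs construct the solution one tile at a time. They must therefore solve a local problem with general boundary data, extract the coefficients of its solution, and check that the outgoing data are admissible on the next tile. Bounding the truncation error takes a further induction over the grid.

We instead start from one explicit function on the whole square and read off its Taylor coefficients. Their convergence is that of the exponential series, and neighbouring expansions agree because they expand the same function.

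The contributions are the following.

1. **A short proof of the tile recursion.** Theorem 2.3 proves [1, Proposition 2.8] for all lengths, dimensions and increments. It rests on the identity $\langle a\otimes\xi,b\otimes\zeta\rangle=\langle a,b\rangle\langle\xi,\zeta\rangle$. The Neumann expansions [1, Propositions 2.5 and 2.7] follow by regrouping terms.
2. **An exact description of the truncated algorithm.** The same proof identifies the output at every finite order as an inner product of features.
3. **The worst-case error.** A union bound replaces the error propagation in [1, Proposition A.3].

Section 1.1 discusses earlier work, Section 2 states the results, and Section 3 tests the error estimates on an exactly solvable input. All proofs are in Appendix A. The main theorem uses only Section 2.2 and Appendices A.1 and A.2, and no result from the references.

### 1.1 Related Work

The proof in [1] first shows that a Volterra operator has spectral radius zero, using Picard iteration and the inverse mapping theorem. It then inverts the local integral equations by Neumann series, computes the iterates on monomials, and collects the coefficients in a nested induction with infinite matrices.

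Cass, Piatti and Pei [2] independently obtain the same propagation of edge data. They expand Riemann's solution formula in Bessel series and control the coefficients in a scale of weighted norms. Their finite scheme truncates the outgoing edge series, whereas [1] truncates the coefficient matrix. Our statements about finite orders concern the scheme of [1].

Our ingredients are known. The description of a piecewise linear signature as a product of tensor exponentials goes back to Chen [5]. The factorization of inner products is the basis of the kernel trick in [3] and of the derivation of the PDE in [4]. Our uniqueness argument is the classical Picard estimate.

The closest earlier work is that of Király and Oberhauser [3], who introduced the features obtained by truncating each exponential. Their dynamic program [3, Appendix B] handles the inner products that we use one tensor level at a time; see the account in [6, Section 2.2]. Our comparison with a straight line is also in the spirit of their discretization estimate. Shmelev and Salvi [7] use the same segmentwise Taylor expansion to compute signatures themselves.

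What we add is the observation that these inner products, taken over all levels at once, are the coefficients computed by PowerSig, together with the proofs and the error formula that follow from it.

## 2 Signature Kernels via Tensor Exponentials

We recall the Goursat problem (Section 2.1), define the features (Section 2.2), and state the recursion (Section 2.3) and its error (Section 2.4).

### 2.1 The Signature Kernel

Let $x=(x_1,\dots,x_\ell)$ and $y=(y_1,\dots,y_\ell)$ be time series in $\mathbb R^d$, with $\ell\ge2$. Put $n=\ell-1$, $h=1/n$ and $\sigma_k=\tau_k=(k-1)h$. For $1\le k,l\le n$, define
$$
X_k=\frac{x_{k+1}-x_k}{h},\qquad Y_l=\frac{y_{l+1}-y_l}{h},\qquad \rho_{k,l}=\langle X_k,Y_l\rangle .
$$
The *tiles* are the squares $T_{k,l}=[\sigma_k,\sigma_{k+1}]\times[\tau_l,\tau_{l+1}]$. We write $M=\max_{k,l}|\rho_{k,l}|$.

**Definition 2.1.** The *signature kernel* of $x$ and $y$ is the continuous function $K:[0,1]^2\to\mathbb R$ such that
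$$
\partial_s\partial_tK=\rho_{k,l}K\ \text{ in the interior of each }T_{k,l},\qquad K(0,\cdot)=K(\cdot,0)=1. \tag{1}
$$

**Lemma 2.2.** *Problem (1) has at most one continuous solution.*

Existence is part of Theorem 2.3. Every real $n\times n$ matrix occurs as $(\rho_{k,l})$: let the $X_k$ be the standard basis of $\mathbb R^n$ and the $Y_l$ the columns of the matrix. The results therefore hold for arbitrary tile coefficients.

### 2.2 Products of Tensor Exponentials

Let $\mathcal H=\bigoplus_{r\ge0}(\mathbb R^d)^{\otimes r}$ be the Hilbert space of square-summable real families indexed by words in the letters $1,\dots,d$. Let $\mathbf 1$ be the unit vector at the empty word.

For $a\in\mathcal H$ and $\xi\in\mathbb R^d$, write $a\xi$ for $a\otimes\xi$. Its coordinate at the word $w$ followed by the letter $\nu$ is $a_w\xi_\nu$, and its coordinate at the empty word is $0$. Summing over $w$ and $\nu$ gives
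$$
\langle a\xi,b\zeta\rangle=\langle a,b\rangle\langle\xi,\zeta\rangle . \tag{2}
$$
In particular $\|a\xi^i\|=\|a\|\,|\xi|^i$, where $a\xi^i$ means that $\xi$ is appended $i$ times.

Fix an *order* $N\in\mathbb N_0\cup\{\infty\}$. Define $S_x:[0,1]\to\mathcal H$ by
$$
S_x(0)=\mathbf 1,\qquad S_x(\sigma_k+u)=\sum_{i=0}^{N}\frac{u^i}{i!}\,S_x(\sigma_k)X_k^i\qquad(0\le u\le h,\ 1\le k\le n). \tag{3}
$$
Each sum is dominated by an exponential series, so $S_x$ is continuous. Only the term $i=0$ contributes at the empty word, so $\langle S_x(s),\mathbf 1\rangle=1$ for all $s$. Define $S_y$ in the same way, and set
$$
K_N(s,t)=\langle S_x(s),S_y(t)\rangle .
$$

For $N=\infty$, formula (3) is Chen's product for the signature. For finite $N$, the number $K_N(1,1)$ is the order-$N$ kernel of [3], summed over all tensor levels. The proofs use only the definition (3).

### 2.3 Computing the Coefficients

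The recursion of [1] assigns to each tile a matrix $(c^{k,l}_{i,j})$, indexed by the integers $0\le i,j\le N$, through
$$
c^{k,l}_{i,j}=\rho_{k,l}^{\min(i,j)}\,\frac{|i-j|!}{i!\,j!}\cdot
\begin{cases}\alpha^{k,l}_{i-j},& i\ge j,\\[2pt] \beta^{k,l}_{j-i},& i\le j.\end{cases} \tag{4}
$$
The initial data are $\alpha^{k,1}_i=\delta_{i0}$ and $\beta^{1,l}_j=\delta_{j0}$. The remaining data come from the tiles below and to the left:
$$
\alpha^{k,l}_i=\sum_{j=0}^N c^{k,l-1}_{i,j}h^j\quad(l>1),\qquad
\beta^{k,l}_j=\sum_{i=0}^N c^{k-1,l}_{i,j}h^i\quad(k>1). \tag{5}
$$
The three factors in (4) are the entries of the matrices $A_{k,l}$, $W$ and $B_{k,l}$ of [1]. The case $N=\infty$ is the exact recursion, and finite $N$ is the truncated algorithm of [1, Proposition A.3].

**Theorem 2.3.** *For every $N\in\mathbb N_0\cup\{\infty\}$, the recursion (4)–(5) is well defined: its sums converge absolutely and $\alpha_0^{k,l}=\beta_0^{k,l}$. On each tile,*
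$$
K_N(s,t)=\sum_{i,j=0}^N c^{k,l}_{i,j}(s-\sigma_k)^i(t-\tau_l)^j\qquad\big((s,t)\in T_{k,l}\big), \tag{6}
$$
*with absolute and uniform convergence. Moreover, $K_\infty$ is the signature kernel $K$.*

**Remark 2.4 (Conventions).** Where the notation of [1] varies, we follow its proofs. Thus $\rho_{k,l}$ is the value of the PDE coefficient on the tile, including the factor $n^2$. The sequence $\alpha$ describes the bottom edge and so belongs to the entries with $i\ge j$. The printed statement of [1, Proposition 2.8] transposes this placement, as does the initial matrix in [1, Proposition 2.7].

Grouping the terms of (6) by $\min(i,j)$ gives the other two expansions of [1]. To state them, let $\eta(z)=(1,z,z^2,\dots)^\top$ and $e=\eta(0)$. Let $L_\sigma$ be the matrix with entries $(\delta_{i,j+1}-\sigma^{j+1}\delta_{i0})/(j+1)$ for $i,j\ge0$.

**Corollary 2.5.**

*(a) On $T_{k,l}$, let $g(s,t)=K(s,\tau_l)+K(\sigma_k,t)-K(\sigma_k,\tau_l)$ and $(\mathbf Tf)(s,t)=\rho_{k,l}\int_{\tau_l}^t\int_{\sigma_k}^s f$. Then $K=\sum_{r\ge0}\mathbf T^rg$ uniformly on $T_{k,l}$.*

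*(b) Starting from $C^{k,0}=C^{0,l}=ee^\top$, define $C^{k,l}=\sum_{r\ge0}C_r$, where*
$$
\begin{aligned}
C_0&=C^{k,l-1}\eta(\tau_l)e^\top+e\,\eta(\sigma_k)^\top C^{k-1,l}-\big(\eta(\sigma_k)^\top C^{k-1,l}\eta(\tau_l)\big)ee^\top,\\
C_{r+1}&=\rho_{k,l}\,L_{\sigma_k}C_rL_{\tau_l}^\top .
\end{aligned}
$$
*This series converges in $\ell^1(\mathbb N_0^2)$, and $K(s,t)=\eta(s)^\top C^{k,l}\eta(t)$ on $T_{k,l}$.*

### 2.4 The Truncation Error

By Theorem 2.3, the algorithm of finite order $N$ returns $K_N(1,1)$ in exact arithmetic. Its error therefore consists of the terms omitted from (3), and these can be counted.

Throw $r$ balls independently and uniformly into $n$ boxes, and let $\pi_r$ be the probability that no box receives more than $N$ of them. Write $F(z)=\sum_{r\ge0}z^r/(r!)^2=I_0(2\sqrt z)$.

**Proposition 2.6.** *For every $N\in\mathbb N_0$,*
$$
|K(1,1)-K_N(1,1)|\ \le\ \sum_{r>N}\frac{M^r}{(r!)^2}\,(1-\pi_r^2)\ \le\ \frac{2F(M)\,M^{N+1}}{n^N\,((N+1)!)^2}. \tag{7}
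$$
*The first inequality is an equality when $\rho_{k,l}=M$ for all $k,l$.*

Now take $m$ time series of length $\ell$, and let $M$ be the maximum of $|\rho_{k,l}|$ over all tiles and all pairs of series. Let $G$ and $\hat G_N$ be the $m\times m$ matrices of the values $K(1,1)$ and $K_N(1,1)$.

We read the quantity $\|\mathcal X\|_\infty$ of [1] as $M$, in line with Remark 2.4; Section 3 shows why. The estimate in [1, Proposition A.3] for the Frobenius norm then rearranges to
$$
\|G-\hat G_N\|\le\frac{m\,\theta\,\Pi\,M^{N+1}}{n^N((N+1)!)^2},\qquad
\theta=2^N\Big(\frac1n+\frac2{N+2}\Big),\quad \Pi=\prod_{\nu=0}^{2n}F\Big(\frac{\nu M}{n^2}\Big). \tag{8}
$$

**Corollary 2.7.** *For every $N\in\mathbb N_0$, the matrix $\hat G_N$ is positive semidefinite, and $\|G-\hat G_N\|$ is at most $m$ times either bound in (7). These bounds imply (8) for all $N\ne1$.*

## 3 An Exact Test Case

Take $d=m=1$ and the straight line $x_k=y_k=\sqrt M\,\sigma_k$, with $M>0$. All tile coefficients equal $M$, so the error is exactly the sum in (7).

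**Accuracy.** Since $1-\pi_{N+1}^2\ge1-\pi_{N+1}=n^{-N}$, the error is at least
$$
\frac{M^{N+1}}{n^N((N+1)!)^2}.
$$
The closed bound in (7) is thus sharp up to the factor $2F(M)$, uniformly in $n$ and $N$.

This lower bound also explains the normalization in (8). With the unscaled product of increments $M/n^2$ in place of $M$, that estimate would fail at every order for large $n$.

**Order one.** For $N=1$ we have $\pi_2=1-1/n$, so the error is at least $\frac{M^2}{4n}\big(2-\frac1n\big)$. The right side of (8) equals $\frac{M^2}{4n}\big(\frac43+\frac2n\big)\Pi$, and $\Pi\to1$ as $M\to0$. Hence (8) fails for $N=1$ when $n\ge5$ and $M$ is small enough.

The exception in Corollary 2.7 is therefore necessary, and (7) supplies a valid replacement. The default order $N=7$ of [1] is unaffected.

## 4 Conclusion

The PowerSig recursion computes the Taylor coefficients of an inner product of two products of tensor exponentials. The rule within a tile is the factorization (2), and the rule between tiles is the definition (3). Truncating the coefficient matrices amounts to truncating each exponential, which gives both positive semidefiniteness and the worst-case error for a given $M$.

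The error bound ignores cancellation between increments. Estimates that exploit such cancellation for rough inputs would be a natural next step.

## A Mathematical Proofs

### A.1 Proof of Lemma 2.2

Let $D$ be the difference of two solutions, and let $\rho$ be the step function with values $\rho_{k,l}$. Integrate the equation over the part of $[0,s]\times[0,t]$ in each tile, using continuity to reach the edges, and add the results. The corner values telescope and $D$ vanishes on the axes, so $D(s,t)=\int_0^t\int_0^s\rho D$. Iterating gives $|D(s,t)|\le\|D\|_\infty(Mst)^r/(r!)^2$ for every $r$. Hence $D=0$. ∎

### A.2 Proof of Theorem 2.3

*Define*
$$
c^{k,l}_{i,j}=\frac{\big\langle S_x(\sigma_k)X_k^i,\ S_y(\tau_l)Y_l^j\big\rangle}{i!\,j!},\qquad \alpha^{k,l}_i=c^{k,l}_{i,0},\qquad\beta^{k,l}_j=c^{k,l}_{0,j}. \tag{9}
$$
The recursion determines each matrix from those with smaller $k+l$. It therefore suffices to check (4)–(6) for these numbers, and then to identify $K_\infty$.

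**The expansion.** By Cauchy–Schwarz, for every $R>0$,
$$
\sum_{i,j}|c^{k,l}_{i,j}|R^{i+j}\le\|S_x(\sigma_k)\|\,\|S_y(\tau_l)\|\exp\big(R|X_k|+R|Y_l|\big). \tag{10}
$$
This gives all the convergence claims. Taking the inner product of the series (3) for $S_x$ and $S_y$ gives (6).

**The recursion.** Applying (2) to the numerator in (9) $\min(i,j)$ times gives (4).

For $l>1$, substituting $S_y(\tau_l)=\sum_j\frac{h^j}{j!}S_y(\tau_{l-1})Y_{l-1}^j$ into $c^{k,l}_{i,0}$ gives the first formula in (5). For $l=1$ we have $c^{k,1}_{i,0}=\langle S_x(\sigma_k)X_k^i,\mathbf 1\rangle/i!=\delta_{i0}$. The formulas for $\beta$ follow by symmetry.

**The PDE.** Let $N=\infty$. A single application of (2) gives
$$
(i+1)(j+1)\,c^{k,l}_{i+1,j+1}=\rho_{k,l}\,c^{k,l}_{i,j}. \tag{11}
$$
This says that the power series (6) satisfies $\partial_s\partial_tK_\infty=\rho_{k,l}K_\infty$. The function $K_\infty$ is continuous because $S_x$ and $S_y$ are. Finally, $K_\infty(s,0)=\langle S_x(s),\mathbf 1\rangle=1$, and likewise $K_\infty(0,t)=1$. So $K_\infty$ solves (1), and by Lemma 2.2 it is the only solution. ∎

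### A.3 Proof of Corollary 2.5

(a) Take $N=\infty$, and put $u=s-\sigma_k$ and $v=t-\tau_l$. Let $H_r$ be the sum of the terms of (6) with $\min(i,j)=r$. Then $H_0=g$. Since
$$
\mathbf T(u^iv^j)=\frac{\rho_{k,l}\,u^{i+1}v^{j+1}}{(i+1)(j+1)},
$$
equation (11) gives $\mathbf TH_r=H_{r+1}$. By (10), $K=\sum_rH_r$ uniformly on the tile.

(b) Say that $C\in\ell^1(\mathbb N_0^2)$ *represents* the function $\eta(s)^\top C\eta(t)$ on $T_{k,l}$. By the identity theorem for power series, a function has at most one such representative.

Argue by induction on $k+l$. The claim for the two neighbouring tiles, or the boundary condition on the axes, shows that $C_0$ represents $g=H_0$. Column $j$ of $L_\sigma$ lists the coefficients of the polynomial $s\mapsto\int_\sigma^sz^j\,dz$, and has $\ell^1$ norm at most $2$. Hence each $C_r$ lies in $\ell^1$ and represents $\mathbf T^rg=H_r$.

By uniqueness, $C_r$ is obtained by expanding $H_r$ in monomials in $s$ and $t$. The coefficients of $u^iv^j$ in these monomials have absolute sum at most $2^{i+j}$. So (10) with $R=2$ gives $\sum_r\|C_r\|_{\ell^1}<\infty$, and $C^{k,l}$ represents $\sum_rH_r=K$. ∎

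### A.4 Proof of Proposition 2.6

For $p\in\mathbb N_0^n$, write $|p|=\sum_kp_k$, $p!=\prod_kp_k!$ and $X^p=\mathbf 1X_1^{p_1}\cdots X_n^{p_n}$. Multiplying out (3) gives, at any finite or infinite order, the absolutely convergent sum
$$
S_x(1)=\sum_{p_1,\dots,p_n\le N}\frac{h^{|p|}}{p!}X^p .
$$
The inner product $\langle X^p,Y^q\rangle$ vanishes unless $|p|=|q|$, since otherwise the two vectors are supported on words of different lengths. If $|p|=|q|=r$, then by (2) it is a product of $r$ tile coefficients.

For $|p|=r$, the number $\mu_r(p)=r!\,h^r/p!$ is the probability that $r$ balls give the occupation numbers $p$. Since $K=K_\infty$,
$$
K(1,1)-K_N(1,1)=\sum_{r>N}\frac1{(r!)^2}\sum_{\substack{|p|=|q|=r\\ \text{some }p_k\text{ or }q_k\,>N}}\mu_r(p)\mu_r(q)\,\langle X^p,Y^q\rangle .
$$
The weights in the inner sum add up to $1-\pi_r^2$. Each inner product has modulus at most $M^r$, and equals $M^r$ when all $\rho_{k,l}=M$. This proves the first inequality and the equality case.

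Any given $N+1$ balls share a box with probability $n^{-N}$. The union bound therefore gives
$$
1-\pi_r^2\le2(1-\pi_r)\le2\binom r{N+1}n^{-N}.
$$
For $r=N+1+j$ we have $r!\ge(N+1)!\,j!$, and so
$$
\frac1{(r!)^2}\binom r{N+1}=\frac1{r!\,(N+1)!\,j!}\le\frac1{((N+1)!)^2\,(j!)^2}.
$$
Summing over $j\ge0$ proves the second inequality. ∎

### A.5 Proof of Corollary 2.7

The matrix $\hat G_N$ is the Gram matrix of the $m$ vectors $S_x(1)\in\mathcal H$, so it is positive semidefinite. The Frobenius norm of an $m\times m$ matrix is at most $m$ times the largest modulus of an entry. Both bounds in (7) increase with $M$, so the norm estimates follow.

For $a,b\ge0$,
$$
F(a+b)=\sum_{i,j\ge0}\frac{a^ib^j}{(i+j)!\,i!\,j!}\le F(a)F(b).
$$
Hence $\Pi\ge F\big((2n+1)M/n\big)\ge F(M)$.

If $N\ge2$, then $\theta>2^{N+1}/(N+2)\ge2$, and the second bound in (7) implies (8). If $N=0$, then $\theta>1$, and the first bound in (7) equals $F(M)-1\le MF(M)$, which again implies (8). ∎
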